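\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\Span}{\operatorname{span}}

\title{A short proof of the characterization of the\\
Anderson acceleration on linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Potra and Engler determined how the Anderson acceleration with infinite history
and nonzero mixing parameters behaves, in exact arithmetic, on a nonsingular
linear system. It finds the solution if GMRES does so without stagnating, and
otherwise it makes no progress beyond the first stagnation of GMRES. We give a
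short, self-contained proof of their theorem. The search spaces of the Anderson
acceleration form an orbit of a single map on subspaces. This map depends
neither on the step nor on the mixing parameters, and it sends each Krylov space
either to the next one or to itself. The theorem is read off from the first
fixed point in the orbit. The proof uses no orthogonality and is valid for every
strictly convex norm. For the Euclidean norm, the same map also describes the
variant with optimized mixing parameters.
\end{abstract}

\section{Introduction}

The acceleration method that Anderson \cite{Ande65} proposed for nonlinear
integral equations is now a standard tool for fixed point problems; see the
survey \cite{Saad25}. On nonsingular linear problems, and with infinite history,
it is closely related to GMRES \cite{SaSc86}. Walker and Ni \cite{WaNi11} showed
that, with all mixing parameters equal to $1$, the Anderson iterates can be
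recovered from the GMRES iterates as long as the GMRES residual norms decrease
strictly. They also observed that the Anderson iteration stalls when GMRES
stagnates. Potra and Engler \cite[Theorem 4.4]{PoEn13} completed the picture for
arbitrary nonzero mixing parameters. They gave formulas for all the iterates,
together with necessary and sufficient conditions for success and for failure.
Their proof represents both methods by orthogonal projections and compares the
search spaces by induction. It then expands the Anderson iterates in the Krylov
basis to decide when the last Anderson coefficient vanishes, and it treats the
steps after stagnation by a second induction. The later proofs known to us,
such as \cite[Theorem 1]{BuDu26} and \cite[Proposition 4.1]{WBLY23}, assume
strict decrease or a full rank condition, and so do not reach those steps.

In this paper we prove the whole theorem of Potra and Engler from one
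observation. The search spaces $\cL_n$ of the Anderson acceleration satisfy
$\cL_{n+1}=T(\cL_n)$, where the map $T$ adjoins to a subspace the smallest
residual attainable with it. The orbit of $T$ runs through the Krylov spaces
until it meets a fixed point. Since $T$ is the same at every step, the orbit
then stays there, and the steps after stagnation need no argument of their own.
One chain of equivalences locates the fixed point and gives both directions of
both criteria. Projections, orthogonality and the analysis of the Anderson
coefficients all drop out, so the theorem holds for any strictly convex norm.
For the Euclidean norm we also obtain a short treatment of optimized mixing
parameters.

The ingredients have precedents. Enlarging the search space by the current
residual is the principle of the generalized conjugate residual method
\cite{EES83}, and the link between stagnation and linear dependence of the
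residuals is well known in that setting; see \cite{JRG08}. The fact that a GMRES
step which strictly reduces the residual norm to a nonzero value gives a
residual outside the current Krylov space is \cite[Lemma 2.4]{WaNi11}. The
closest argument to ours is that of Bucci and Durastante \cite{BuDu26}, for
sketched norms, unit mixing parameters and strictly decreasing residual norms.
They split the new Anderson direction into a residual and an old direction, and
they inspect the leading Krylov coefficient of the GMRES iterate. We use both
devices. Our contribution is the reduction of the complete characterization to
the orbit of $T$. No result from these papers is assumed below.

\section{Minimal residuals and simple mixing}

Let $A$ be an invertible real $N\times N$ matrix, let $b\in\R^N$, and put
\[
f(x)=Ax+b,\qquad x^*=-A^{-1}b .
\]
All methods start from a point $x_0$ with residual $r_0=f(x_0)$, and arithmetic
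is exact. If $r_0=0$, then every iterate equals $x^*$ and there is nothing to
prove, so we assume $r_0\ne0$.

Throughout, $\|\cdot\|$ is the Euclidean norm or any other fixed strictly convex
norm on $\R^N$. For a linear subspace $S$, the affine set $f(x_0+S)$ has exactly
one element of least norm, since the midpoint of two such elements would be
shorter. As $f$ is injective,
\begin{equation}\label{y}
\|f\| \text{ has a unique minimizer } y(S) \text{ on } x_0+S .
\end{equation}
We define a map on subspaces by
\[
T(S)=S+\Span\{f(y(S))\}.
\]
A simple mixing step replaces a point $y$ by $y+\beta f(y)$. Because
$y(S)-x_0\in S$, such a step from $y(S)$ satisfies
\begin{equation}\label{mix}
x=y(S)+\beta f(y(S)),\quad \beta\ne0
\qquad\Longrightarrow\qquad
S+\Span\{x-x_0\}=T(S).
\end{equation}

\section{GMRES and Anderson mixing with infinite history}

Let $\cK_0=\{0\}$ and $\cK_n=\Span\{r_0,Ar_0,\dots,A^{n-1}r_0\}$. The GMRES
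iterates and their residuals are
\[
x_n^G=y(\cK_n),\qquad r_n=f(x_n^G)\in r_0+A\cK_n\subset\cK_{n+1}.
\]
The spaces $\cK_n$ are nested, so the norms $\|r_n\|$ are nonincreasing. The
\emph{grade} $\nu=\nu(A,r_0)$ is the least $n$ for which
$r_0,Ar_0,\dots,A^nr_0$ are linearly dependent. Part a) of the following
proposition is classical \cite{SaSc86}.

\begin{proposition}\label{p:G}
{\rm a)} We have $r_n=0$, that is $x_n^G=x^*$, if and only if $n\ge\nu$.

{\rm b)} For $1\le n<\nu$,
\[
r_n\in\cK_n
\quad\Longleftrightarrow\quad x_n^G=x_{n-1}^G
\quad\Longleftrightarrow\quad \|r_n\|=\|r_{n-1}\| .
\]
\end{proposition}

\begin{proof}
Since $A^\nu r_0\in\cK_\nu$, the invertible matrix $A$ maps $\cK_\nu$ into, and
hence onto, itself. Thus $x^*=x_0-A^{-1}r_0\in x_0+\cK_\nu$, and $r_n=0$ for
$n\ge\nu$. For $1\le n<\nu$ write
\[
x_n^G=x_0+c_1r_0+\dots+c_nA^{n-1}r_0,
\qquad
r_n=r_0+c_1Ar_0+\dots+c_nA^nr_0 .
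\]
The vectors $r_0,\dots,A^nr_0$ are independent. Therefore $r_n\ne0$, and
\[
r_n\in\cK_n
\iff c_n=0
\iff x_n^G\in x_0+\cK_{n-1}
\iff x_n^G=x_{n-1}^G
\iff \|r_n\|=\|r_{n-1}\| .
\]
The last two equivalences are the uniqueness in \eqref{y}, for $S=\cK_{n-1}$ and
for $S=\cK_n$ respectively.
\end{proof}

\medskip
\noindent{\it Anderson mixing.} Let $\beta_0,\beta_1,\dots$ be nonzero real
numbers and put $x_0^A=x_0$. For $n=0,1,\dots$, choose coefficients
$\alpha_0,\dots,\alpha_n$ that minimize $\|\sum_i\alpha_if(x_i^A)\|$ subject to
$\sum_i\alpha_i=1$, and set
\[
\bar x_{n+1}^A=\sum_{i=0}^n\alpha_ix_i^A,
\qquad
x_{n+1}^A=\bar x_{n+1}^A+\beta_n\sum_{i=0}^n\alpha_if(x_i^A).
\]

\medskip
The admissible combinations $\sum_i\alpha_ix_i^A$ fill the set $x_0+\cL_n$, where
\[
\cL_0=\{0\},\qquad \cL_n=\Span\{x_1^A-x_0,\dots,x_n^A-x_0\}.
\]
Since $f$ is affine, the method can be written as
\begin{equation}\label{aa}
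\bar x_{n+1}^A=y(\cL_n),
\qquad
x_{n+1}^A=\bar x_{n+1}^A+\beta_nf(\bar x_{n+1}^A).
\end{equation}
In particular, the iterates are well defined even when the coefficients are not
unique.

\section{Convergence analysis for linear problems}

We use the two indices introduced in \cite{PoEn13}.

\begin{definition}
The \emph{index} $\kappa_A$ of the Anderson acceleration is the least $n$ for
which $x_1^A-x_0,\dots,x_{n+1}^A-x_0$ are linearly dependent, that is, the least
$n$ with $\cL_{n+1}=\cL_n$. The \emph{stagnation index} $\eta^G$ of GMRES is the
least $n\ge0$ with $x_{n+1}^G=x_n^G$.
\end{definition}

\begin{proposition}\label{p:A}
The index $\kappa_A$ is the least $n$ with $r_n\in\cK_n$, and
$1\le\kappa_A\le\nu$. For all $n\ge0$,
\begin{equation}\label{orbit}
\cL_n=\cK_{\min\{n,\kappa_A\}},
\qquad
\bar x_{n+1}^A=x^G_{\min\{n,\kappa_A\}} .
\end{equation}
\end{proposition}

\begin{proof}
Let $k$ be the least $n$ with $r_n\in\cK_n$. Then $1\le k\le\nu$, because
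$r_0\ne0$ and $r_\nu=0$. The space $T(\cK_n)=\cK_n+\Span\{r_n\}$ lies between
$\cK_n$ and $\cK_{n+1}$, whose dimensions differ by at most one. Hence
\begin{equation}\label{T}
T(\cK_n)=\cK_{n+1}\ne\cK_n\quad\text{for } n<k,
\qquad T(\cK_k)=\cK_k .
\end{equation}
By \eqref{mix} and \eqref{aa} we have $\cL_{n+1}=T(\cL_n)$, and $\cL_0=\cK_0$.
So the sequence $\cL_0,\cL_1,\dots$ is
\[
\cK_0\subsetneq\cK_1\subsetneq\dots\subsetneq\cK_k=\cK_k=\cdots .
\]
This gives $\kappa_A=k$ and the first formula in \eqref{orbit}. Applying $y$ to
it gives the second.
\end{proof}

We can now read off the main result. For the Euclidean norm it is
\cite[Theorem 4.4]{PoEn13}.

\begin{theorem}\label{t:main}
Let $A$ be invertible and let $r_0=Ax_0+b\ne0$ have grade $\nu$. Apply GMRES and
the Anderson acceleration with infinite history to $Ax+b=0$, both from $x_0$ and
with the same strictly convex norm. Let the mixing parameters $\beta_n$ be
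arbitrary nonzero numbers, and write $r_n=Ax_n^G+b$. Then $\kappa_A\le\nu$, and
the following statements hold.

\medskip
{\rm (i)} We have $\kappa_A=\nu$ if and only if
\begin{equation}\label{i}
\|r_0\|>\|r_1\|>\dots>\|r_{\nu-1}\|>\|r_\nu\|=0 .
\end{equation}
In this case $\eta^G=\nu$, and
\[
\bar x_{n+1}^A=x_n^G\quad(n\ge0),
\qquad
x_{n+1}^A=
\begin{cases}
x_n^G+\beta_nr_n, & n<\nu,\\
x^*, & n\ge\nu .
\end{cases}
\]

{\rm (ii)} For an integer $\kappa\ge1$, we have $\kappa=\kappa_A<\nu$ if and
only if
\begin{equation}\label{ii}
\|r_0\|>\|r_1\|>\dots>\|r_{\kappa-1}\|=\|r_\kappa\|>0 .
\end{equation}
In this case $\kappa_A=\eta^G+1$, and
\[
\bar x_{n+1}^A=
\begin{cases}
x_n^G, & n\le\kappa,\\
x_{\kappa-1}^G, & n\ge\kappa,
\end{cases}
\qquad
x_{n+1}^A=
\begin{cases}
x_n^G+\beta_nr_n, & n\le\kappa,\\
x_{\kappa-1}^G+\beta_nr_{\kappa-1}, & n\ge\kappa .
\end{cases}
\]
\end{theorem}

\begin{proof}
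By Propositions \ref{p:G} and \ref{p:A}, $\kappa_A$ is the first $n$ with
$1\le n<\nu$ and $\|r_n\|=\|r_{n-1}\|$, and it is $\nu$ if there is no such $n$.
The norms $\|r_n\|$ are nonincreasing and vanish exactly for $n\ge\nu$. Thus
\eqref{i} says that there is no such $n$, and \eqref{ii} says that $\kappa$ is
the first one. This proves both equivalences.

By Proposition \ref{p:G}, in case (i) the GMRES iterate changes at each of the
steps $1,\dots,\nu$ and equals $x^*$ from step $\nu$ on. In case (ii) it changes
at the steps $1,\dots,\kappa-1$, and $x_\kappa^G=x_{\kappa-1}^G$. This gives the
values of $\eta^G$. Substitution in \eqref{orbit} and \eqref{aa} gives the
formulas for the iterates.
\end{proof}

\begin{corollary}\label{c:conv}
In case {\rm (i)} of Theorem \ref{t:main}, the first $n$ with $x_n^A=x^*$ is
$\nu$ or $\nu+1$. In case {\rm (ii)}, $\|Ax_n^A+b\|\ge\|r_\kappa\|>0$ for all
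$n$, and the sequence $(x_n^A)$ converges if and only if $(\beta_n)$ does.
\end{corollary}

\begin{proof}
Since $x_n^A\in x_0+\cL_n$, formula \eqref{orbit} gives
$\|Ax_n^A+b\|\ge\|r_{\min\{n,\kappa_A\}}\|$. In case (i) this excludes
$x_n^A=x^*$ for $n<\nu$, while $x_{\nu+1}^A=x^*$. In case (ii) it gives the
stated bound. The last assertion holds because
$x_{n+1}^A=x_\kappa^G+\beta_nr_\kappa$ for $n\ge\kappa$, with $r_\kappa\ne0$.
\end{proof}

In case (ii), therefore, it is the points $\bar x_n^A$ that always become
stationary, while the iterates $x_n^A$ may keep moving along a line. For
example, take the Euclidean norm, let $A$ be the rotation of $\R^2$ by a right
angle, and let $x_0=0\ne b$. Then $\kappa_A=1$, $\nu=2$, and
$x_{n+1}^A=\beta_nb$ for all $n$.

\section{Optimized mixing parameters}

In this section the norm is Euclidean. Then $y(S)$ is the only point $y$ of
$x_0+S$ with $f(y)\perp AS$. The optimized method of \cite[Section 5]{PoEn13} is
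\eqref{aa} with $\beta_n$ chosen to minimize the residual of the new iterate. We
denote its iterates and search spaces by $x_n^{A*}$, $\bar x_n^{A*}$ and
$\cL_n^*$. With $s_n=f(\bar x_{n+1}^{A*})$, its parameters are
\[
\beta_n^*=-\frac{s_n^TAs_n}{\|As_n\|^2}\quad\text{if } s_n\ne0,
\qquad
\beta_n^*=0\quad\text{if } s_n=0 .
\]
These parameters can vanish, so Theorem \ref{t:main} does not apply directly.

\begin{theorem}\label{t:opt}
Let $A$ be invertible, let $r_0\ne0$, let the norm be Euclidean, and put
$\eta=\eta^G$. For $n<\eta$ we have $\beta_n^*\ne0$,
$\bar x_{n+1}^{A*}=x_n^G$, $x_{n+1}^{A*}=x_n^G+\beta_n^*r_n$, and
\begin{equation}\label{desc}
\|r_{n+1}\|\le\|Ax_{n+1}^{A*}+b\|<\|r_n\| .
\end{equation}
For $n\ge\eta$ we have $\beta_n^*=0$ and
$x_{n+1}^{A*}=\bar x_{n+1}^{A*}=x_\eta^G$.
\end{theorem}

\begin{proof}
Suppose that $n<\eta$ and $\cL_n^*=\cK_n$, so that $\bar x_{n+1}^{A*}=x_n^G$ and
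$s_n=r_n$. By Theorem \ref{t:main}, $\eta\le\kappa_A\le\nu$. Hence $r_n\ne0$,
and $\cK_{n+1}=\cK_n+\Span\{r_n\}$ by \eqref{T}. If $\beta_n^*$ were zero, then
$r_n$ would be orthogonal to $Ar_n$ as well as to $A\cK_n$, and so to
$A\cK_{n+1}$. This would give $x_{n+1}^G=x_n^G$, contrary to $n<\eta$. Thus
$\beta_n^*\ne0$, and \eqref{mix} gives $\cL_{n+1}^*=\cK_{n+1}$. The inequalities
\eqref{desc} hold because $x_{n+1}^{A*}\in x_0+\cK_{n+1}$ and because
$\beta_n^*\ne0$ is the unique minimizer of $\|r_n+\beta Ar_n\|$.

Starting from $\cL_0^*=\cK_0$, we obtain the assertions for all $n<\eta$, and
also $\cL_\eta^*=\cK_\eta$. Now $s_\eta=r_\eta=r_{\eta+1}$ is orthogonal to
$A\cK_{\eta+1}$, which contains $Ar_\eta$. Therefore $\beta_\eta^*=0$ and
$x_{\eta+1}^{A*}=x_\eta^G\in x_0+\cL_\eta^*$. The search space does not change,
and every later step repeats this one.
\end{proof}

The formulas for the iterates and the estimate \eqref{desc} are those of
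\cite[Theorem 5.1]{PoEn13}. The arXiv version of that theorem gives the range of
nonzero parameters as $n\le\kappa_A$, which should read $n<\eta^G$. For
instance, if $A=I$, then $\kappa_A=\eta^G=1$ and $\beta_1^*=0$.

\end{document}
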